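# Every orientation-based pivot rule can be mildly exponential on abstract objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider simplex algorithms that follow improving edges and learn about the objective function only through the edge directions and the function values at the vertices they visit. They may use randomness, unlimited memory and unlimited computation. We construct a simple $d$-dimensional polytope with $O(d^{7/3})$ facets and a random abstract objective function on it for which *every* such algorithm makes at least $\exp(\text{const}\cdot d^{1/3})$ steps with high probability. Matoušek and Szabó proved a bound of this form for the single rule RANDOM EDGE. The best previous bound valid for all rules was quasi-polynomial. Our polytope is not a cube but essentially a product of 3-dimensional polytopes.

## 1 Introduction

The simplex method minimizes a linear function over a polytope by walking along improving edges, and a *pivot rule* decides which edge comes next. Short walks always exist. On a polytope with $n$ facets, the argument of Kalai and Kleitman [9] yields an improving path of length $n^{O(\log n)}$ to the optimum. The randomized rule RANDOM FACET of Kalai [7] and of Matoušek, Sharir, and Welzl [13] finds a path of expected length $e^{O(\sqrt{n\log n})}$. Both proofs use very little about linear functions, so it is natural to ask whether equally general reasoning can give a quasi-polynomial pivot rule.

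**Abstract objective functions.** Let $P$ be a simple polytope and let $f$ be an injective real function on its vertices. We direct every edge towards its endpoint with the smaller value. If every nonempty face of $P$ has exactly one sink, then $f$ is an *abstract objective function* (AOF), and the orientation is an *acyclic unique-sink orientation*. The notion goes back to Williamson Hoke [16] and Kalai [6]. Generic linear functions are AOFs, and both upper bounds above hold for all AOFs; see [8].

**Lower bounds for particular rules.** Beginning with Klee and Minty [10], pivot rules have mostly been defeated one at a time. On the $d$-cube, Matoušek [12] found AOFs on which RANDOM FACET needs $e^{\Omega(\sqrt d)}$ steps. Matoušek and Szabó [14] proved the bound $e^{\Omega(d^{1/3})}$ for RANDOM EDGE, and Hansen and Zwick [3] raised it to $e^{\Omega(\sqrt{d\log d})}$. Friedmann, Hansen, and Zwick [2] obtained mildly exponential bounds for both rules on actual linear programs.

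**Lower bounds for all rules.** Matoušek and Szabó mention the hope that some other rule, perhaps a new one, is fast on all AOFs. Baligács, Disser, and Mosis [1] recently excluded polynomial rules. They showed that every randomized algorithm needs $d^{\Omega(\log d)}$ queries on abstract $d$-cubes, even if it may ask for the edge directions at arbitrary vertices. The best upper bound in that model is $e^{\sqrt{(2+o(1))d}}$ [4]. Polynomial rules are also excluded by the recent disproof of the polynomial Hirsch conjecture (see the account in [1]). Neither result excludes a quasi-polynomial rule, and by [9] no bound on diameters can do so.

We use the following model. A pivot rule knows the polytope $P$. At each vertex that it visits, it is told the value of $f$ there and the directions of the incident edges. It then moves along an outgoing edge, chosen as an arbitrary function of the whole history and of private random bits. Examples are RANDOM EDGE, the basic form of RANDOM FACET, Bland's rule, and history-based rules such as those of Zadeh and Cunningham.

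**Theorem 1** *There is a constant $c>0$ such that for every sufficiently large $d$ there are a simple $d$-dimensional polytope $P$ with $O(d^{7/3})$ facets and a probability distribution on the AOFs of $P$ with the following property. Every pivot rule in the above sense, started at any vertex chosen independently of the AOF, makes at least $e^{cd^{1/3}}$ steps with probability at least $1-e^{-cd^{1/3}}$.*

By averaging, every rule has a specific AOF on which it is this slow from a uniformly random starting vertex. For AOFs on simple polytopes with at most $n$ facets, the worst-case expected number of steps of the best rule thus lies between $e^{\Omega(n^{1/7})}$ and $e^{O(\sqrt{n\log n})}$. Improving paths of quasi-polynomial length exist, but no rule of our model can be relied on to find one.

**Remarks and further work.**

1. Theorem 1 concerns a single improving walk. It does not cover algorithms that jump, return to earlier vertices, or evaluate $f$ at unvisited neighbors. It also says nothing about cubes, so it does not imply the result of [1]. These extensions remain open.

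2. We do not claim that our orientations come from linear functions. For linear programming, the theorem says that a quasi-polynomial bound for a rule of this kind must use more than acyclicity and unique sinks.

3. Placing an independent copy of a hard instance in a region that cannot be left is the method of Schurr and Szabó [15] and of Matoušek and Szabó [14]. The latter also maintain a large outdegree as an inductive invariant. The closest earlier construction is that of [1]. It routes vertices through a tree by threshold tests on secret random sets of coordinates, and it repairs the orientation where the algorithm is unlikely to look. We use these devices too. In [1] each round of the recursion loses a constant factor in the outdegree, which allows logarithmically many rounds. The main new ingredients here are the 3-polytope of Section 3, which makes the loss additive, and the guards of Section 4.

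## 2 Preliminaries and a simpler construction

**Preliminaries on 3-polytopes.** An *initial segment* of an AOF is the set of all vertices with value below some bound. No directed edge leaves an initial segment. We call a nonempty proper set of vertices of a graph *solid* if both it and its complement induce connected subgraphs. The next lemma combines a version of the $st$-numbering of Lempel, Even, and Cederbaum [11] with Kalai's counting argument [6].

**Lemma 2** *For every chain of solid sets in the graph of a simple 3-polytope, there is an AOF that has all of them as initial segments.*

**Proof.** Let $V$ be the vertex set. The graph is 2-connected, so we may assume that the chain begins with a singleton and ends with the complement of a singleton.

Let $A\subsetneq A'$ be consecutive members. Since $A'$ is connected, some $v\in A'\setminus A$ has a neighbor in $A$. Among these $v$, choose one for which the component $D$ of $V\setminus(A\cup\{v\})$ containing $V\setminus A'$ is largest. Suppose that there is another component. It lies in $A'\setminus A$, and since $v$ is not a cut vertex, it contains a vertex $v'$ with a neighbor in $A$. But $D\cup\{v\}$ is connected and avoids $v'$, contradicting the choice of $v$. Hence $A\cup\{v\}$ is solid.

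So the chain can be refined to grow by one vertex at a time. In the resulting numbering, every vertex but the first has a lower neighbor, and every vertex but the last has a higher one. Let $h_k$ be the number of vertices of indegree $k$. Then $h_0=h_3=1$, and counting edges gives $h_1=h_2=|V|/2-1$. A vertex of indegree $k$ is a sink of $\binom k2$ facets. The facets therefore have $|V|/2+2$ sinks in total, and by Euler's formula this is the number of facets. Each facet has a sink, so each has exactly one. □

**A simpler construction.** The rest of this section is informal and is not used in the proofs. We view a vertex of a product $G^m$ of 3-polytopes as $m$ tokens placed on $G$. Each token has a current goal region, and the orientation leads it there.

A *gate* has its own goal regions and a secret random set $Q$ of tokens. It is passed when few tokens of $Q$ remain outside these regions. From then on the tokens of $Q$ are held in their regions to record this fact, and all other tokens receive fresh random goals. We put one copy of a smaller instance before the gate and another behind it, hoping to double the running time.

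While the first copy runs, the goal regions of the gate lie inside the current goal regions, behind a barrier of edges that point the wrong way. The unique-sink condition forces us to lift the barrier once enough tokens of $Q$ have reached their *current* goals. We therefore give the gates of the smaller instance slightly more generous thresholds. A rule that does not know the secret sets then passes one of these gates first, and its progress is erased.

With $K$ levels, consecutive thresholds differ by about $m/K$ tokens. A sample of size about $K^2$ detects such a difference, and about $K$ samples are held at a time. This suggests $m\approx K^3$ and a running time of $2^K$.

The difficulty is that a sample of this size errs with constant probability. When a barrier is lifted too early, the rule sees $Q$. It can then avoid that gate and go on to uncover the higher ones. To contain such accidents, we give each gate a whole sequence of further secret sets, its *guards*, with stricter and stricter thresholds.

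## 3 Goal regions and barriers on a 3-polytope

We write $[q]=\{1,\dots,q\}$, and $|\alpha|$ for the length of a word $\alpha$.

**Proposition 3** *For all $q,L\ge1$ there are a simple 3-polytope $G$ with $O(q^2L^2)$ facets and vertex sets $\Gamma(\alpha)\subseteq Z(\alpha)$, one pair for each word $\alpha$ over $[q]$ of length at most $L$, with the following properties.*

*(a) Both sets are empty for the empty word and nonempty otherwise, and both grow when the word is extended.*

*(b) If $|\alpha|<L$ and $v\notin Z(\alpha)$, then $v\in Z(\alpha\sigma)$ for at most three symbols $\sigma$.*

*(c) For $1\le\kappa\le|\alpha|$ there is an AOF $f_{\alpha,\kappa}$ on $G$ such that the following holds for every prefix $\alpha'$ of $\alpha$. If $|\alpha'|\ge\kappa$, then $\Gamma(\alpha')$ is an initial segment. If $|\alpha'|<\kappa$, then no edge is directed from outside $Z(\alpha')$ into $Z(\alpha')$.*

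**Proof.** Let $W=q+9$. Let $N$ be the square grid on $\{0,\dots,(L+3)W\}^2$ together with an extra vertex joined to all boundary points, and let $V$ be its vertex set. The graph $N$ is planar and 3-connected, so by Steinitz's theorem it is the graph of a 3-polytope. Cutting off all vertices gives a simple polytope $G$, in which each vertex of $N$ has become a cycle. We define all sets in $N$ and transfer them to $G$ by taking unions of these cycles. Solid sets remain solid.

For $\alpha=\sigma_1\cdots\sigma_k$, put $z_0=5$ and $z_r=rW+4+\sigma_r$. For $1\le r\le k$, the $r$th *bar* consists of the grid points of
$$\{z_r\}\times[z_{r-1},(r+2)W]\quad(r\text{ odd}),\qquad [z_{r-1},(r+2)W]\times\{z_r\}\quad(r\text{ even}).$$
Bar $r+1$ starts on bar $r$, at distance at least 5 from both of its ends, and is perpendicular to it. Nonconsecutive bars have $\ell_\infty$-distance at least $W$.

Let $\Gamma(\alpha)$ be the union of the bars, which is a tree. Let $Z(\alpha)$ be the set of grid points within $\ell_\infty$-distance 1 of it. Then (a) is clear. Property (b) holds because a specified coordinate of $v$ must be within 1 of $z_{k+1}$.

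For (c), let $\Gamma_r$ and $Z_r$ be the sets belonging to the prefix of length $r$. The set $Z_r\setminus\Gamma_r$ is a cycle running around the tree $\Gamma_r$. Indeed, this is true for one bar, and each new bar replaces one vertex of the cycle by a detour around that bar. For $r<k$ the cycle meets $\Gamma_k$ only in the second vertex $e_r$ of bar $r+1$. Hence $R_r=Z_r\setminus\Gamma_k$ is a path.

Next, $V\setminus Z_r$ is connected, because from each of its grid points $(a,b)$ the upward ray or the rightward ray avoids $Z_r$. To see this, suppose that both rays meet $Z_r$. The upward ray gives $a\ge z_o-1$ and $b<z_e-1$ for some odd $o$ and even $e\le o+1$. The rightward ray gives $a<z_{o'}-1$ and $b\ge z_{e'}-1$ for some even $e'$ and odd $o'\le e'+1$. Then $o+2\le o'\le e'+1\le e-1\le o$, which is impossible.

Now consider the chain
$$\Gamma_\kappa\setminus Z_{\kappa-1}\subseteq\dots\subseteq\Gamma_\kappa\setminus Z_1\subseteq\Gamma_\kappa\subseteq\dots\subseteq\Gamma_k\subseteq V\setminus R_{\kappa-1}\subseteq\dots\subseteq V\setminus R_1 .$$
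All of its members are solid:

- $\Gamma_r$ is a tree, and its complement is $V\setminus Z_r$ together with an adjacent cycle.
- For $r<\kappa$, the set $\Gamma_\kappa\setminus Z_r$ is a tree, and its complement is $V\setminus\Gamma_\kappa$ together with the adjacent tree $\Gamma_r\cup\{e_r\}$.
- $R_r$ is a path, and its complement is the union of the intersecting connected sets $V\setminus Z_r$ and $\Gamma_k$.

Let $f_{\alpha,\kappa}$ be the AOF on $G$ that Lemma 2 gives for this chain, with values $1,2,3,\dots$. It remains to consider an edge $uv$ of $N$ with $u\in Z_r$, $v\notin Z_r$, and $r<\kappa$. If $u\in R_r$, then $V\setminus R_r$ contains $v$ but not $u$. Otherwise $u=e_r$, and $v$ is the third vertex of bar $r+1$, so $\Gamma_\kappa\setminus Z_r$ contains $v$ but not $u$. In both cases the corresponding edge of $G$ is directed out of $Z_r$. □

## 4 The construction

Let $C$ be a sufficiently large constant and let $m$ be large. We set
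$$K=\lfloor(m/C)^{1/3}\rfloor,\qquad H=K-1,\qquad q=100K,\qquad p=1/q,\qquad L=3K,$$
$$\gamma_h=10+\lfloor H/2^{H-h}\rfloor\qquad(h=0,\dots,H).$$
We take $G$ from Proposition 3 and define a random AOF on the simple polytope $G^m$. Its vertices are the $m$-tuples $x=(x_1,\dots,x_m)$ of vertices of $G$, and its faces are the products of faces of $G$.

**The tree.** We define rooted trees $T_h$, whose inner nodes are called *gates*. Every gate has a *left* child and an *exit* child, and the exit child is a leaf. Some gates also have a *right* child.

The tree $T_0$ is a single gate, of *generation* 0, whose left child is a leaf and which has no right child. For $h\ge1$, the tree $T_h$ is assembled from three gates $u_1,u_2,u_3$ of generation $h$ and three copies of $T_{h-1}$ with roots $b_1,b_2,b_3$:

| gate | left child | right child |
|---|---|---|
| $u_3$ (the root) | $u_2$ | none |
| $u_2$ | $u_1$ | $b_3$ |
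| $u_1$ | $b_1$ | $b_2$ |

We work with $T_H$. Children are ordered left, exit, right, and this orders the leaves from earlier to later.

A gate $t$ is *pending* at a node $v$ if $v$ lies in the left subtree of $t$. The lowest gate pending at $v$ is the *target* of $v$. Only the root and its exit child have no target. It follows from the table that each gate is the target of at most two leaves.

The *rank* of a leaf is 0. The rank $j(t)$ of a gate $t$ of generation $h$ is the rank of its left child plus $4\gamma_h$. A right child never has larger rank than its left sibling. The rank $J$ of the root satisfies $J\le12\sum_h\gamma_h\le144K$.

**Pools.** A *pool* is a random subset of $[m]$ containing each element independently with probability $p$. Each pool has an integer *index*. A gate $t$ of generation $h$ owns one pool of index $j(t)-2\gamma_h$, its *key*. It also owns one pool of each index $j(t),j(t)+1,\dots,J$, its *guards*.

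Let $\Delta=m/(4J)$ and $\rho_j=m/2-j\Delta$. A set $S\subseteq[m]$ *opens* a pool $Q$ of index $j$ if $|S\cap Q|\le p\rho_j$. Every subset of $S$ then opens $Q$ too, and the empty set opens every pool. The *depth* $\delta(S)$ is the least integer $\delta\ge0$ with $|S|\ge\rho_\delta$. For a fixed set $S$ of depth $\delta$ and a pool $Q$ of index $j$ we have
$$\Pr[S\text{ opens }Q]\le4^{-(j-\delta)}\qquad\text{if }\delta\le j,\tag{1}$$
$$\Pr[S\text{ does not open }Q]\le4^{-(\delta-j-1)}\qquad\text{if }\delta\ge j+2.\tag{2}$$
Indeed, these events require the binomial variable $|S\cap Q|$ to deviate from its mean by at least $sp\Delta$, where $s=j-\delta$ and $s=\delta-j-1$, respectively. By Chernoff's inequality [5, Theorem 2.1], the probability is at most $\exp(-s^2p\Delta^2/(2m))$. Moreover, $p\Delta^2/(2m)=pm/(32J^2)\ge\ln4$ if $C$ is large.

**Words.** Each gate $t$ also owns uniformly random *symbols* $\sigma_t(i)\in[q]$, one for each $i\in[m]$. All pools and symbols are mutually independent. We call those owned by $t$ the *data* of $t$.

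A coordinate $i$ is *frozen* at a gate $t$ if $t$ lies in the right subtree of a gate $u$ whose key contains $i$. We define words $\alpha_t(i)$ from the root downwards.

- If $i$ is not frozen at $t$, then $\alpha_t(i)$ lists the symbols $\sigma_{t'}(i)$ of the gates $t'$ pending at $t$, from the highest to the lowest, followed by $\sigma_t(i)$.
- If $i$ is frozen at $t$, then $\alpha_t(i)=\alpha_u(i)$, where $u$ is the highest gate responsible for the freezing.

The words have length at most $3H+1\le L$, and they have the following property.

$(*)$ *If $t'$ is pending at a gate $t$, then $\alpha_{t'}(i)$ is a prefix of $\alpha_t(i)$. It is a proper prefix unless $i$ is frozen at $t'$.*

Indeed, if $i$ is frozen at $t'$, the two words are equal. Otherwise $\alpha_t(i)=\alpha_u(i)$ for a gate $u$ in the left subtree of $t'$ at which $i$ is not frozen, and the first rule applies to both $t'$ and $u$.

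We put $\Gamma_t(i)=\Gamma(\alpha_t(i))$ and $Z_t(i)=Z(\alpha_t(i))$. For a vertex $x$ of $G^m$, let
$$S_t(x)=\{i: x_i\notin\Gamma_t(i)\}.$$

**Routes.** For the sake of the analysis, we allow any collection of pools to be declared *disabled*. In the AOF of Theorem 1 all pools are enabled.

A vertex $x$ *passes* a pool $Q$ of a gate $t$ if $Q$ is enabled and $S_t(x)$ opens $Q$. The *route* of $x$ descends from the root, and at a gate $t$ it continues as follows:

- to the right child, if there is one and $x$ passes the key of $t$;
- otherwise to the exit child, if $x$ passes some pool of $t$;
- otherwise to the left child.

The route ends in the *leaf of $x$*. The *cell* of a node is the set of vertices whose route contains it. The *left cell* of a gate is the cell of its left child.

The target and the pending gates of $x$ are those of its leaf. If $x$ has target $t$, we put $S(x)=S_t(x)$. By $(*)$, we have $S(x)\subseteq S_{t'}(x)$ for every gate $t'$ pending at $x$.

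**The objective function.** Let $x$ have target $t$, and let $u$ be the parent of its leaf. Let $\kappa_i(x)$ be the minimum of $|\alpha_{t'}(i)|$, where $t'$ ranges over $t$ and over all pending gates having an enabled pool that contains $i$ and is opened by $S(x)$. If $x$ has no target, we put $S(x)=\emptyset$ and $\kappa_i(x)=1$. The *local functions* at $x$ are the AOFs
$$f_i^x=f_{\alpha_u(i),\,\kappa_i(x)}\qquad(i\in[m])$$
on $G$. By $(*)$ and Proposition 3(c), the set $\Gamma_{t'}(i)$ is an initial segment of $f_i^x$ in each of the following cases:

- (I1) $t'$ is the target of $x$;
- (I2) $t'$ is pending at $x$, and $i$ lies in an enabled pool of $t'$ opened by $S(x)$;
- (I3) the leaf of $x$ is the exit child of $t'$;
- (I4) the route of $x$ goes right at $t'$, and $i$ lies in the key of $t'$.

In the last two cases this holds because $\alpha_{t'}(i)=\alpha_u(i)$.

Let $\ell(x)$ be the number of leaves later than the leaf of $x$, and set
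$$\varphi(x)=\Bigl(\ell(x),\ |S(x)|,\ \sum_i f_i^x(x_i)\Bigr).$$
We compare these triples lexicographically and break ties by a fixed order of the vertices. A fixed order-preserving encoding turns $\varphi$ into an injective real function.

**Lemma 4** *For all data and every collection of disabled pools, $\varphi$ is an AOF on $G^m$. An edge $xy$ in coordinate $i$ is directed from $x$ to $y$ if and only if $f_i^x(y_i)<f_i^x(x_i)$.*

**Proof.** We prove two claims.

*Claim A. If $xy$ is an edge in coordinate $i$ and $f_i^x(y_i)<f_i^x(x_i)$, then $\varphi(y)<\varphi(x)$.*

Every initial segment of $f_i^x$ containing $x_i$ contains $y_i$. If $x$ goes right at a gate, then $y$ passes its key by (I4). If $x$ goes to the exit of a gate, then $y$ passes one of its pools by (I3). So the leaf of $y$ is not earlier than that of $x$. If the leaves agree, then $S(y)\subseteq S(x)$ by (I1). If these sets agree too, then so do the local functions, and the third component decreases.

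*Claim B. Let $F=F_1\times\dots\times F_m$ be a face, and let $x\in F$ be a vertex such that each $x_i$ minimizes $f_i^x$ on $F_i$. Then $\varphi(x)<\varphi(y)$ for every other vertex $y$ of $F$.*

Now, for each $i$, every initial segment of $f_i^x$ containing $y_i$ contains $x_i$. Suppose that the routes part at a gate $u$ and that $y$ takes the later child.

If $x$ takes the exit, then $y$ goes right and passes the key. By (I3) we have $S_u(x)\subseteq S_u(y)$, so $x$ passes the key as well, a contradiction.

If $x$ goes left, let $Q$ be a pool of $u$ passed by $y$, and let $t$ be the target of $x$. Since $\Gamma_u(i)\subseteq\Gamma_t(i)$, (I1) gives $S(x)\subseteq S_u(y)$, so $S(x)$ opens $Q$. Then (I2) gives $S_u(x)\cap Q\subseteq S_u(y)$. Hence $x$ passes $Q$, again a contradiction.

So the leaf of $y$ is not later than that of $x$. If the leaves agree, then $S(x)\subseteq S(y)$ by (I1). If these sets agree too, the third component is smaller at $x$. This proves Claim B.

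By Claim A, and since the local functions are AOFs, every sink of a face $F$ satisfies the hypothesis of Claim B. It is therefore the minimum of $\varphi$ on $F$, and so it is unique. The description of the edge directions follows from Claim A and from Claim B applied to an edge. □

Thus everything a rule is told at $x$ is determined by the leaf of $x$, the set $S(x)$, and the local functions at $x$. These depend only on the data of the gates on the route of $x$. They do not depend on the contents of any disabled pool, because a disabled key makes the right subtree of its gate unreachable.

**Lemma 5** *Compare two instances, the second obtained from the first by disabling a collection $\mathcal Q$ of pools of one gate $u$. Suppose that in the second instance the vertex $x$ either lies outside the cell of $u$, or lies in its left cell and $S(x)$ opens no pool of $\mathcal Q$. Then $x$ has the same leaf, the same set $S(x)$, and the same local functions in both instances.*

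**Proof.** In the first case the data of $u$ are never consulted. In the second case $S_u(x)\supseteq S(x)$ opens no pool of $\mathcal Q$, so the route is the same. No pool of $\mathcal Q$ contributes to any $\kappa_i(x)$ either. □

## 5 The walk of an arbitrary rule

We fix a pivot rule, its random bits, and the starting vertex. Each instance, with or without disabled pools, then determines a walk to the sink. The walk only moves to later leaves. While it stays in one leaf, the sets $S(x)$ form a decreasing chain by (I1).

A gate $t$ *reaches depth $s$* if the walk visits a vertex $x$ with target $t$ and $\delta(S(x))\ge s$. A pool $Q$ of a gate $u$ *leaks* if the walk visits a vertex $x$ whose target lies in the left subtree of $u$ and for which $S(x)$ opens $Q$.

The following lemma is the reason for having guards. It holds whatever the rest of the instance looks like, and hence whatever the rule has learned about it.

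**Lemma 6** *Let $u$ be a gate of generation $h$. Fix all symbols, fix all pools outside the subtree of $u$, and disable any of these fixed pools. Let $w=5\cdot2^{j(u)-4\gamma_h}$.*

*(a) For every integer $s$ with $0\le s\le J$, the expected number of gates in the subtree of $u$ that reach depth $s$ is at most $5\cdot2^{j(u)-s}$.*

*(b) Let $Q$ be a pool of $u$ of index $j$. If $Q$ is disabled too, possibly together with other pools of $u$, then $Q$ leaks with probability at most $4w2^{-j}$.*

**Proof.** We use induction from the bottom of the tree. By (a) for the children of $u$, each of their subtrees contains in expectation at most $w2^{-s}$ gates that reach depth $s$. This holds no matter which pools of $u$ are disabled, and it is trivial for a child that is a leaf.

We first prove (b). The walk is independent of $Q$. In each visited leaf it suffices to test the last set $S(x)$, and each gate is the target of at most two leaves. By (1), a set of depth $s<j$ opens $Q$ with probability at most $4^{s-j}$. For sets of depth at least $j$ we use the bound 1. So the probability of a leak is at most
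$$\sum_{s=0}^{j}4^{s-j}\cdot2w2^{-s}\le4w2^{-j}.$$

For (a), we show that $u$ itself reaches depth $s$ with probability at most $(32w+4\cdot2^{j(u)})2^{-s}$. This is trivial for $s\le j(u)+1$, so let $s\ge j(u)+2$. For $j(u)-1\le j\le s-2$, let $\pi_j$ be the probability that $u$ reaches depth $s$ when its guards of indices $j+1,\dots,s-2$ are disabled. We want to bound $\pi_{s-2}$.

Let $j\ge j(u)$, and let $Q$ be the guard of index $j$. Let $\mathcal W$ and $\mathcal W'$ be the walks defining $\pi_j$ and $\pi_{j-1}$, so that $Q$ is enabled for $\mathcal W$ and disabled for $\mathcal W'$. Suppose that $\mathcal W$ visits a vertex $x$ with target $u$ and $\delta(S(x))\ge s$, and that $Q$ does not leak on $\mathcal W'$.

We claim that the two walks agree up to $x$, and that $Q$ is not opened at any vertex with target $u$ on the way. Let $y$ be a vertex of $\mathcal W$, not later than $x$, up to which they agree. If $y$ is outside the cell of $u$, Lemma 5 applies. Otherwise $y$ lies in the left cell of $u$, because $x$ does. So $y$ does not pass $Q$, and it has the same leaf in both instances. If its target is $u$, then $S(y)=S_u(y)$ does not open $Q$. If its target is lower, then $S(y)$ does not open $Q$ because there is no leak. Lemma 5 applies again, and the claim follows by induction along the walk.

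Consequently $u$ reaches depth $s$ on $\mathcal W'$, and the first set witnessing this does not open $Q$. As $\mathcal W'$ is independent of $Q$, this has probability at most $\pi_{j-1}/4$ by (2). Together with (b) we obtain
$$\pi_j\le4w2^{-j}+\tfrac14\pi_{j-1}.$$
Starting from $\pi_{j(u)-1}\le1$, this gives $\pi_j\le(8w+2^{j(u)})2^{-j}$, which is the desired bound for $j=s-2$.

Adding the contributions of the left and right subtrees, we get at most $(34w+4\cdot2^{j(u)})2^{-s}$. This is at most $5\cdot2^{j(u)-s}$, since $\gamma_h\ge10$. □

Next we show that a gate is usually passed at the intended time, and by its key.

**Lemma 7** *Let $u$ be a gate of generation $h$. Fix the data outside its subtree, and disable all pools of the gates pending at $u$. Let $\mathcal W$ be the resulting walk, and let $\mathcal W'$ be the walk with all pools of $u$ disabled as well. With probability at least $1-45\cdot4^{-\gamma_h}$ the following holds.*

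*If $\mathcal W'$ enters the cell of $u$, then it has a vertex $y$ with target $u$ such that the two walks agree up to and including $y$, all earlier vertices have the same leaves in both instances, and $y$ passes the key of $u$ in the instance of $\mathcal W$.*

**Proof.** Write $\gamma=\gamma_h$. We exclude two events.

The first is that some pool of $u$ leaks on $\mathcal W'$. These pools have distinct indices, all at least $j(u)-2\gamma$. By Lemma 6(b), the probability is at most $40\cdot4^{-\gamma}$.

The second is that for some vertex $x$ of $\mathcal W'$ with target $u$, the set $S(x)$ opens a guard of $u$ but not its key. These sets form at most two decreasing chains, which are independent of the pools of $u$. If the event occurs in a chain, then either the last set of depth at most $j(u)-\gamma$ opens a guard, or the first set of larger depth fails to open the key. By (1) and (2), the total probability is at most $2(\frac43+1)4^{-\gamma}\le5\cdot4^{-\gamma}$.

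Suppose that neither event occurs and that $\mathcal W'$ enters the cell of $u$. It never leaves this cell, because at each proper ancestor of $u$ its route either takes the last child or meets only disabled pools. At the sink of $\mathcal W'$ every coordinate minimizes its local function, so $S(x)=\emptyset$ there by (I1).

Hence there is a first vertex $y$ of $\mathcal W'$ in the cell of $u$ for which $S(y)$ opens a pool of $u$. Lemma 5 applies to all earlier vertices. Since there is no leak, the target of $y$ is $u$. So $S(y)=S_u(y)$, and this set opens the key. □

Let $b$ be the root of a copy of some $T_h$, and let $x$ be a vertex. A coordinate $i$ is *spoiled for $b$ at $x$* if $i$ is frozen at $b$, or if $b$ has a target $t$ and $x_i\in Z_t(i)$. Let $\beta=m/(2K)$. We call $x$ *clean for $b$* if at most $(H-h)\beta$ coordinates are spoiled.

**Proposition 8** *Let $b$ be the root of a copy of $T_h$. Fix the data outside its subtree, and disable all pools of the gates pending at $b$. This determines the walk up to its first vertex $y^0$ in the cell of $b$. Suppose that $y^0$ exists and is clean for $b$. Then, with probability at least $1-2^{-\gamma_h}$, the walk visits at least $2^h$ vertices in the left cell of $b$.*

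**Proof.** We use the following consequence of Chernoff's inequality. Among at most $m$ independent events, each of probability at most $1/(4K)$, more than $\beta$ occur with probability at most $\varepsilon=e^{-m/(12K)}$. For large $C$ we have $\varepsilon\le2^{-H-12}\le\frac14\,2^{-\gamma_h}$ for all $h$.

We proceed by induction on $h$. Let $h=0$. By Proposition 3(b), the unspoiled coordinates satisfy $y_i^0\in\Gamma_b(i)$ independently, each with probability at most $3/q$. So with probability at least $1-\varepsilon$ we have $|S_b(y^0)|\ge m-K\beta=m/2$, and this set has depth 0. By (1), it then opens a pool of $b$ with probability at most $\frac43\cdot4^{-2\gamma_0}$. If it opens none, $y^0$ lies in the left cell of $b$, as required.

Now let $h\ge1$, and use the names $u_1,u_2,u_3=b$ and $b_1,b_2,b_3$ from the definition of $T_h$. The target of $b_k$ is $u_k$. Let $\mathcal W_4$ be the walk under consideration. For $k=1,2,3$, let $\mathcal W_k$ be the walk obtained by also disabling all pools of $u_k,\dots,u_3$. Then $\mathcal W_k$ is the walk to which the inductive hypothesis for $b_k$ refers, and $\mathcal W_{k+1},\mathcal W_k$ are the two walks of Lemma 7 for $u_k$. We exclude three events.

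*First,* the conclusion of Lemma 7 fails for one of $u_1,u_2,u_3$. This has probability at most $135\cdot4^{-\gamma_h}\le\frac14\,2^{-\gamma_h}$.

*Second,* let $X$ be the set of coordinates $i$ that are spoiled for $b$ at $y^0$, or satisfy $y_i^0\in Z_{u_1}(i)$, or lie in the key of $u_1$ or $u_2$. The unspoiled coordinates belong to $X$ independently. By Proposition 3(b), each does so with probability at most $9/q+2p<1/(4K)$. We exclude the event $|X|>(H-h+1)\beta$, which has probability at most $\varepsilon$.

*Third,* let $E_k$ be the event that $\mathcal W_k$ enters the cell of $b_k$ at a vertex clean for $b_k$, but visits fewer than $2^{h-1}$ vertices in its left cell. By induction, $E_k$ has probability at most $2^{-\gamma_{h-1}}$ given all data outside the subtree of $b_k$. These data determine $E_{k'}$ for $k'<k$, because the cell of $b_k$ is empty in the instance of $\mathcal W_{k'}$. We exclude the event that two of $E_1,E_2,E_3$ occur. Since $2\gamma_{h-1}\ge\gamma_h+9$, its probability is at most $3\cdot4^{-\gamma_{h-1}}\le\frac14\,2^{-\gamma_h}$.

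The excluded events have total probability less than $2^{-\gamma_h}$. Suppose that none of them occurs. All four walks agree up to $y^0$, and $\mathcal W_1$ enters the cell of $b_1$ there. We show the following for $k=1,2,3$.

$(**)$ *The walk $\mathcal W_k$ enters the cell of $b_k$ at a vertex $y^{k-1}$. All of its vertices from $y^0$ up to, but not including, $y^{k-1}$ have targets strictly below $u_k$.*

This is clear for $k=1$. Suppose that it holds for $k$, and let $y^k$ be the vertex that Lemma 7 gives for $u_k$. By $(**)$, the vertices of $\mathcal W_k$ with target $u_k$ are exactly those in the exit leaf of $b_k$. Hence $y^k$ is not earlier than $y^{k-1}$, and it comes after all vertices of $\mathcal W_k$ in the left cell of $b_k$. The walk $\mathcal W_{k+1}$ agrees with $\mathcal W_k$ up to $y^k$, where it passes the key of $u_k$. For $k\le2$ it thereby enters the cell of $b_{k+1}$, and $(**)$ holds for $k+1$.

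This argument also shows that, for each $k$, all vertices of $\mathcal W_k$ in the left cell of $b_k$ are visited by $\mathcal W_4$ before $y^3$. So they lie in the left cell of $b$.

It remains to check that $y^{k-1}$ is clean for $b_k$. Let $i\notin X$. Then $i$ is frozen neither at $u_k$ nor at $b_k$, and $y_i^0\notin Z_{u_k}(i)$ because $Z_{u_k}(i)\subseteq Z_{u_1}(i)$. Consider a vertex $x$ of $\mathcal W_k$ from $y^0$ up to, but not including, $y^{k-1}$. Its target lies strictly below $u_k$, and all pools of $u_k$ and of the higher pending gates are disabled. By $(*)$ we get $\kappa_i(x)>|\alpha_{u_k}(i)|$. By Lemma 4 and Proposition 3(c), the step from $x$ cannot move coordinate $i$ into $Z_{u_k}(i)$. So all coordinates spoiled for $b_k$ at $y^{k-1}$ lie in $X$, and $y^{k-1}$ is clean.

At least two of the events $E_k$ do not occur. Each of them contributes $2^{h-1}$ vertices of $\mathcal W_4$ in the left cell of $b$, and these lie in disjoint parts of the walk. □

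**Proof of Theorem 1.** Let $m=\lfloor d/3\rfloor$. We apply Proposition 8 to the root of $T_H$. No pools are disabled, $y^0$ is the starting vertex, and no coordinate is spoiled. So the rule makes at least $2^H-1$ steps on $G^m$ with probability at least $1-2^{-H-10}$. This holds for every fixed choice of the random bits and of the starting vertex, and hence also on average.

We take $P=G^m\times[0,1]^{d-3m}$ and add the at most two extra coordinates to the third component of $\varphi$. This gives the product orientation, so the result is an AOF. A rule on $P$ yields a rule on $G^m$ that makes no more steps, since it can simulate the extra coordinates by itself. Finally, $H=\Theta(d^{1/3})$, and $P$ has $O(mq^2L^2)=O(d^{7/3})$ facets. □

## References

[1] J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

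[2] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. 43rd ACM Sympos. Theory Comput.*, pages 283–292, 2011.

[3] T. D. Hansen and U. Zwick. Random-Edge is slower than Random-Facet on abstract cubes. In *Proc. 43rd ICALP*, pages 51:1–51:14, 2016.

[4] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[5] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[6] G. Kalai. A simple way to tell a simple polytope from its graph. *J. Combin. Theory Ser. A*, 49:381–383, 1988.

[7] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. 24th ACM Sympos. Theory Comput.*, pages 475–482, 1992.

[8] G. Kalai. Linear programming, the simplex algorithm and simple polytopes. *Math. Programming*, 79:217–233, 1997.

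[9] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.*, 26:315–316, 1992.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[11] A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs (Rome, 1966)*, pages 215–232. Gordon and Breach, 1967.

[12] J. Matoušek. Lower bounds for a subexponential optimization algorithm. *Random Structures & Algorithms*, 5:591–607, 1994.

[13] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[14] J. Matoušek and T. Szabó. RANDOM EDGE can be exponential on abstract cubes. *Adv. Math.*, 204:262–277, 2006.

[15] I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete Comput. Geom.*, 31:627–642, 2004.

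[16] K. Williamson Hoke. Completely unimodal numberings of a simple polytope. *Discrete Appl. Math.*, 20:69–81, 1988.
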